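# Sharp Error Rates for Two-Step Multivariate Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Happ and Greven reduces the $j$-th element of multivariate functional data to $M_j$ univariate principal component scores and then decomposes the covariance matrix of all scores. Its known error bound needs simple univariate eigenvalues and slowly growing $M_j$. We remove both restrictions. With finite fourth moments, consistent univariate covariance estimators and scores computed by integration, every simple positive multivariate eigenvalue and its eigenfunction are estimated consistently as soon as all $M_j\to\infty$.

We then consider $N$ fully observed samples with bounded kurtosis, univariate eigenvalues $O(k^{-\alpha_j})$ and multivariate eigengaps of order at least $k^{-\alpha-1}$, where $\alpha=\min_j\alpha_j>1$. Over this class, the worst-case mean squared error for the $m$-th eigenfunction has the exact order
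$$\min\{1,\ m^2\log^2(2m)/N+m^\alpha T+m^{2\alpha+2}T^2\},\qquad T=\textstyle\sum_jM_j^{-\alpha_j},$$
for all $N$, $m$ and $M_j$. For fixed $m$, large $M_j$ and polynomially separated univariate eigenvalues, we also find the exact order of the error relative to the truncated process.

## 1 Introduction

Many studies record several functions per subject, for example a longitudinal test score together with a brain image. Multivariate functional principal component analysis (MFPCA) describes their joint variation. The method of Happ and Greven (2018) does so in two steps: a univariate FPCA with $M_j$ components for each element, followed by a matrix eigenanalysis of the scores. The user has to choose the $M_j$, and theory should say what this choice costs.

To illustrate what is known, take fully observed data, a common truncation lag $M$ and univariate eigengaps of order $k^{-\alpha-1}$. Happ and Greven split the error into two parts. Their Prop. 6 shows, without a rate, that the approximation error vanishes. Their Prop. 7 bounds the estimation error of an eigenfunction by $O_p(M^{\alpha+5/2}N^{-1/2})$. Consistency follows for $M\asymp N^\beta$ with $0<\beta<(2\alpha+5)^{-1}$, which suggests that many univariate components are harmful. In the simulations of Golovkine et al. (2023b), however, the difficulties come from using too few.

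Later theory has mainly concerned other estimators. For PCA of the full sample covariance operator, relative perturbation bounds and lower bounds identify $m^2/N$ as the benchmark for the squared error of the $m$-th eigenfunction (Hall and Horowitz, 2007; Mas and Ruymgaart, 2015; Wahl, 2019, 2022; Jirak and Wahl, 2023). Discretely observed univariate curves are treated by Zhou et al. (2025) and Yan and Yao (2026). Alternative multivariate procedures are proposed by Belhakem (2022), Golovkine et al. (2023a) and Mbaka and Carey (2026). Blockwise truncation followed by merging also occurs in distributed computation, with guarantees on the approximation of a given data matrix (Balcan et al., 2014; Iwen and Ong, 2016). We are not aware of a sharper bound than the original one, or of a lower bound, for the two-step estimator.

This paper first strengthens Props. 6 and 7 of Happ and Greven under a subset of their assumptions. The approximation error gets an explicit bound, the additional powers of $\max_jM_j$ disappear from the estimation error, and consistency needs neither univariate eigengaps nor a limit on the growth of $M_j$.

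The main results are matching upper and lower bounds for fully observed data with bounded kurtosis and polynomially decaying, separated spectra. In the example above, the worst-case root mean squared estimation error of a fixed eigenfunction is of order
$$N^{-1/2}+M^{-\alpha/2}\min\{1,\ M\log(2M)/\sqrt N\}.$$
The total error is of order $N^{-1/2}+M^{-\alpha/2}$. The optimal rate thus requires $\beta\ge1/\alpha$, and throughout the previously covered range the worst-case rate is slower than $N^{-1/4}$. For growing $m$, uniform consistency requires $M/m^{1+1/\alpha}\to\infty$.

Section 2 provides notation and two perturbation results. Section 3 contains the error bounds, and Section 4 discusses their scope. All proofs follow the references.

## 2 Theoretical Foundations

### 2.1 Data Structure and Notation

Fix $p\ge2$ and compact sets $\mathcal T_j\subset\mathbb R^{d_j}$ of positive measure. Let $\mathcal H=L^2(\mathcal T_1)\times\dots\times L^2(\mathcal T_p)$ with $\langle f,g\rangle=\sum_j\langle f^{(j)},g^{(j)}\rangle$. Hilbert space norms and operator norms are written $\|\cdot\|$. Since eigenfunctions have no preferred sign, errors are measured by
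$$d(f,g)=\min\{\|f-g\|,\|f+g\|\}.$$

The $k$-th eigenpair $(\mu_k,f_k)$ of a compact self-adjoint operator consists of its $k$-th largest positive eigenvalue and a unit eigenfunction, with ties broken measurably. Both are set to zero if there are fewer than $k$ positive eigenvalues. The *gap at $m$* is $\min\{\mu_{m-1}-\mu_m,\mu_m-\mu_{m+1}\}$, where $\mu_0=\infty$.

Let $X_1,\dots,X_N$ be independent copies of a centered $X=(X^{(1)},\dots,X^{(p)})\in\mathcal H$ with $\mathbb E\|X\|^4<\infty$. Its covariance operator $\Gamma$ has eigenpairs $(\nu_m,\psi_m)$ and gap $g_m$ at $m$, and the scores are $\rho_m=\langle X,\psi_m\rangle$. The covariance operator $\Gamma^{(j)}$ of $X^{(j)}$ has eigenvalues $\lambda_k^{(j)}$. The sample covariance operator $S=N^{-1}\sum_iX_i\otimes X_i$ has diagonal blocks $S^{(j)}$ and eigenpairs $(\tilde\nu_m,\tilde\psi_m)$. The error $s=\|S-\Gamma\|$ satisfies $\mathbb Es^2\le\mathbb E\|X\|^4/N$.

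Let $R$ be a positive operator on $\mathcal H$ with diagonal blocks $R_j$, and let $B=\bigoplus_jB_j$. Then
$$\|R^{1/2}BR^{1/2}\|\le\sum_j\|R_j^{1/2}B_jR_j^{1/2}\|,\qquad\|BR^{1/2}\|^2\le\sum_j\|B_jR_j^{1/2}\|^2.\tag{1}$$
Indeed, by polar decomposition the $j$-th block row of $R^{1/2}$ equals $R_j^{1/2}U_j$ with $\|U_j\|\le1$. This gives the first inequality, and applying it to $B^*B$ gives the second.

### 2.2 Two Perturbation Results

The first result uses the duality between a covariance operator and its Gram operator (see Golovkine et al., 2023a, for MFPCA). Gram operators are additive over blocks, a fact that also underlies the distributed algorithms cited above.

**Proposition 1 (Change of Projection).** *Let $R$ be compact and positive, and let $P,P'$ be orthogonal projections. Denote the eigenpairs of $PRP$ and $P'RP'$ by $(\mu_k,f_k)$ and $(\mu_k',f_k')$, and put*
$$e=\|(P'-P)R^{1/2}\|,\qquad h=\|R^{1/2}(P'-P)R^{1/2}\|.$$
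*Then $|\mu_k'-\mu_k|\le h$ for all $k$. If $PRP$ has gap $g>0$ at $m$, then*
$$d(f_m',f_m)\le\frac{2e}{\sqrt{\mu_m}}+\frac{6h}{g},\qquad d(R^{1/2}f_m',R^{1/2}f_m)\le\frac{4\sqrt{\mu_m}\,h}{g}.$$
*If moreover $P=I$, then $d(Rf_m'/\|Rf_m'\|,f_m)\le6h/g$, with $0/0=0$.*

The second result concerns a single element. It treats the leading eigenspace as a whole, so that gaps inside it play no role. The weighted perturbation size $\delta$ follows Mas and Ruymgaart (2015) and Wahl (2019), and the first two bounds in part 1 are of a familiar type. Proposition 1 calls for the bounds with square root factors.

**Proposition 2 (Univariate Projections).** *Let $\Sigma\ge0$ and $\hat\Sigma$ be compact self-adjoint operators with eigenvalues $\lambda_k$ and $\hat\lambda_k$, and assume $\lambda_M>\lambda_{M+1}$. Let $P$ and $\hat P$ project onto their first $M$ eigenfunctions, and put*
$$D=\hat P-P,\quad z=\tfrac12(\lambda_M+\lambda_{M+1}),\quad A=|\Sigma-z|^{1/2},\quad\delta=\|A^{-1}(\hat\Sigma-\Sigma)A^{-1}\|.$$

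1. *If $\delta\le1/2$, then $|\hat\lambda_k-\lambda_k|\le\delta|\lambda_k-z|$ for all $k$, $\|D\|\le\delta$ and $\|D\Sigma^{1/2}\|\le5\sqrt z\,\delta$.*
2. *If $\hat\Sigma\ge0$, then for every value of $\delta$, $\|D\hat\Sigma^{1/2}\|\le7\sqrt z\,\delta$ and $\|\hat\Sigma^{1/2}D\hat\Sigma^{1/2}\|\le18z\delta$.*

## 3 Multivariate FPCA

### 3.1 Relationship Between the Truncated and the Full Decomposition

Let $\Pi_j$ project onto the first $M_j$ eigenfunctions of $\Gamma^{(j)}$, and let $\Pi=\bigoplus_j\Pi_j$. The truncated process $\Pi X$ has covariance operator $\Gamma^{[M]}=\Pi\Gamma\Pi$, eigenpairs $(\nu_m^{[M]},\psi_m^{[M]})$ and scores $\rho_m^{[M]}=\langle X,\psi_m^{[M]}\rangle$. The effect of truncation is controlled by the first omitted eigenvalue of each element,
$$\tau=\sum\nolimits_j\lambda^{(j)}_{M_j+1}.$$

**Proposition 3 (Approximation Error).** *For all $m$ and $M_1,\dots,M_p$, it holds that $0\le\nu_m-\nu_m^{[M]}\le\tau$. If $g_m>0$, then*
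$$d(\psi_m^{[M]},\psi_m)\le2\sqrt{\tau/\nu_m}+6\tau/g_m,\qquad\min_\pm\mathbb E(\rho_m^{[M]}\pm\rho_m)^2\le16\nu_m\tau^2/g_m^2.$$

### 3.2 Estimation with a General First Step

Let $\hat\Gamma^{(j)}$ be compact self-adjoint estimators with eigenpairs $(\hat\lambda_k^{(j)},\hat\phi_k^{(j)})$. Define $\hat\Pi_j$ and $\hat\Pi$ from their first $M_j$ eigenfunctions. Univariate scores are calculated by integration, $\hat\xi^{(j)}_{i,k}=\langle X_i^{(j)},\hat\phi_k^{(j)}\rangle$. Their sample second moment matrix represents $\hat\Pi S\hat\Pi$. The two-step estimator $(\hat\nu_m,\hat\psi_m)$ is therefore the $m$-th eigenpair of $\hat\Pi S\hat\Pi$, and $\hat\rho_{i,m}=\langle X_i,\hat\psi_m\rangle$. Using the divisor $N-1$ instead of $N$ only rescales $\hat\nu_m$.

The fourth moment condition, the rate condition below and the form of the scores are assumptions (A2), (A3) and (A5) of Happ and Greven. Their eigengap assumption (A1) is not needed.

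**Proposition 4 (General Error Bounds).** *Assume $\|\hat\Gamma^{(j)}-\Gamma^{(j)}\|=O_p(r_N)$ for all $j$, and fix $m$ with $g_m>0$.*

1. *For arbitrary, possibly data-dependent $M_j$,*
$$|\hat\nu_m-\nu_m|=O_p(N^{-1/2}+\tau+r_N),\qquad d(\hat\psi_m,\psi_m)=O_p\big(N^{-1/2}+\sqrt{\tau+r_N}\big).$$
*Both estimators are thus consistent if $r_N\to0$ and $\min_jM_j\to\infty$ in probability.*
2. *Let the $M_j$ be deterministic, and let the gap of $\Gamma^{[M]}$ at $m$ stay bounded away from zero, as it eventually does if $\min_jM_j\to\infty$. Put $\gamma_j=\lambda^{(j)}_{M_j}-\lambda^{(j)}_{M_j+1}$ and*
$$b_N=\sum_j\min\Big\{(\lambda^{(j)}_{M_j})^{1/2}\,r_N/\gamma_j,\ (\lambda^{(j)}_{M_j+1}+r_N)^{1/2}\Big\},$$
*where the first entry is infinite if $\gamma_j=0$. Then*
$$|\hat\nu_m-\nu_m^{[M]}|=O_p\big(N^{-1/2}+b_N\sqrt{\tau+r_N}\big),\qquad d(\hat\psi_m,\psi_m^{[M]})=O_p(N^{-1/2}+b_N).$$

*In both parts, after sign alignment, each score $\hat\rho_{i,m}$ attains the rate of the eigenfunction.*

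The original eigenfunction bound is $O_p(M_{\max}^{3/2}\max\{N^{-1/2},\Delta_Mr_N\})$, where $M_{\max}=\max_jM_j$ and $\Delta_M\ge\max_j\gamma_j^{-1}$ is the largest inverse univariate gap up to the truncation lags. Part 2 removes the factor $M_{\max}^{3/2}$, gains a factor $(\lambda^{(j)}_{M_j})^{1/2}$, and remains informative when $\Delta_M=\infty$.

### 3.3 Exact Rates for Fully Observed Data

From now on, $\hat\Gamma^{(j)}=S^{(j)}$. Elements on domains of different dimension may have different spectral decay, so fix $\alpha_1,\dots,\alpha_p>1$ and put $\alpha=\min_j\alpha_j$. Consider the following conditions, for all $j$, $k$ and $f\in\mathcal H$:
$$\lambda_k^{(j)}\le Lk^{-\alpha_j},\tag{B1}$$
$$\nu_k-\nu_{k+1}\ge L^{-1}k^{-\alpha-1},\tag{B2}$$
$$\mathbb E\langle X,f\rangle^4\le L\,(\mathbb E\langle X,f\rangle^2)^2,\tag{B3}$$
$$\lambda_k^{(j)}-\lambda_{k+1}^{(j)}\ge L^{-1}k^{-\alpha_j-1}.\tag{B4}$$
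Conditions (B2) and (B4) are spacing conditions as in Hall and Horowitz (2007), and (B3) bounds the kurtosis. Let $\mathcal P$ be the class of centered laws satisfying (B1)–(B3), and let $\mathcal P_0$ be the subclass that also satisfies (B4). Write
$$\ell(k)=\frac{k\log(2k)}{\sqrt N},\qquad T=\sum_jM_j^{-\alpha_j}.$$
Constants $c,C>0$, including those implicit in $\asymp$, depend only on $p$, $L$ and the $\alpha_j$. In Proposition 5 they may also depend on $m$.

**Proposition 5 (Estimation Error).** *Fix $m$, and let $L$ be sufficiently large in terms of $m$, $p$ and the $\alpha_j$. There is a constant $M_0$ such that for all $N\ge1$ and all $M_1,\dots,M_p\ge M_0$,*
$$\sup_{\mathcal P_0}\mathbb E\,d^2(\hat\psi_m,\psi_m^{[M]})\asymp\frac1N+\sum_jM_j^{-\alpha_j}\min\{1,\ell(M_j)^2\}.$$
*Moreover, uniformly over $\mathcal P_0$ and these $M_j$,*
$$\mathbb E(\hat\nu_m-\nu_m^{[M]})^2\le\frac CN,\qquad\mathbb E\min_\pm\frac1N\sum_i(\hat\rho_{i,m}\pm\rho_{i,m}^{[M]})^2\le\frac CN.$$

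The estimation error of eigenvalues and scores thus has the parametric rate however many components are retained. For the eigenfunctions, this holds uniformly in the $M_j$ if and only if $\alpha>2$.

The next result concerns the error relative to the true eigenfunction. It needs no univariate gaps and no relation between $N$, $m$ and the $M_j$.

**Proposition 6 (Total Error).** *Let $L$ be sufficiently large in terms of $p$ and the $\alpha_j$. For all $N,m,M_1,\dots,M_p\ge1$,*
$$\sup_{\mathcal P}\mathbb E\,d^2(\hat\psi_m,\psi_m)\asymp\min\Big\{1,\ \frac{m^2\log^2(2m)}N+m^\alpha T+m^{2\alpha+2}T^2\Big\}.\tag{2}$$
*If $\ell(m)\le1$, the supremum over the Gaussian laws in $\mathcal P$ has the order (2) with the factor $\log^2(2m)$ deleted.*

The first term is the sampling error of PCA without truncation. The second is the part of $\psi_m$ that lies outside the retained spaces. The third arises because truncation mixes $\psi_m$ with its neighbors.

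No estimator has a worst-case risk of smaller order than $\min\{1,m^2/N\}$, even over the Gaussian laws (Lemma 2 below). Proposition 6 therefore has three consequences.

- For fixed $m$, the two-step estimator attains the minimax rate over $\mathcal P$ if and only if $M_j\gtrsim N^{1/\alpha_j}$ for every $j$.
- For Gaussian data with $\ell(m)\le1$, it attains the minimax rate if and only if $m^\alpha T\lesssim\min\{m^2/N,N^{-1/2}\}$.
- It is uniformly consistent over $\mathcal P$ if and only if $\ell(m)\to0$ and $M_j/m^{(\alpha+1)/\alpha_j}\to\infty$ for every $j$. The rule $m\le\min_jM_j$, which Golovkine et al. (2023b) suggest from simulations, does not guarantee this.

The logarithm in (2) is attained by laws with rare large observations. It does not contradict log-free bounds that hold only on events of high probability.

**Extensions:** The lags can be selected without knowing the $\alpha_j$. In addition, the second term of (2) can be removed by regressing the original functions on the estimated scores. This is one step of power iteration (cf. Halko et al., 2011):
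$$\hat\psi_m^+=\frac{S\hat\psi_m}{\|S\hat\psi_m\|},\qquad S\hat\psi_m=\frac1N\sum_i\hat\rho_{i,m}X_i.$$

**Proposition 7 (Refinement and Choice of Lags).**

1. *For all $N$, $m$ and $M_j$, it holds that $\sup_{\mathcal P}\mathbb E\,d^2(\hat\psi_m^+,\psi_m)\le C\{\ell(m)^2+m^{2\alpha+2}T^2\}$.*
2. *Fix any centered law with $\mathbb E\|X\|^4<\infty$ and any $m$ with $g_m>0$. Retain all univariate components with $\hat\lambda_k^{(j)}>\vartheta_N$, where $0<\vartheta_N\to0$. Then*
$$|\hat\nu_m-\tilde\nu_m|\le p\vartheta_N,\qquad d(\hat\psi_m,\tilde\psi_m)=O_p(\vartheta_N^{1/2}),\qquad d(\hat\psi_m^+,\tilde\psi_m)=O_p(\vartheta_N).$$

The central limit theorems of Dauxois et al. (1982) for $(\tilde\nu_m,\tilde\psi_m)$ hence carry over to $\hat\psi_m$ if $\vartheta_N=o(N^{-1})$. For $\hat\nu_m$ and $\hat\psi_m^+$, it suffices that $\vartheta_N=o(N^{-1/2})$.

## 4 Discussion and Outlook

For fully observed data in $\mathcal P$, increasing the truncation lags never worsens the order of the worst-case total error. Proposition 6 says how small they can be without a loss in rate. The exact orders are worst-case statements, and a particular process may need far fewer components.

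Two questions remain open. First, all results for the estimator use scores computed by integration, as does Prop. 7 of Happ and Greven. They do not cover conditional expectation scores for sparse data, and we do not claim that Proposition 4 is optimal for a given smoother. Second, for Gaussian laws the bounds can differ by a logarithmic factor when $\ell(m)>1$ and $m<\sqrt N$.

## Proofs of Propositions

For unit vectors, $d(f',f)\le\sqrt2\operatorname{dist}(f',\mathbb Rf)$. We also use the Davis–Kahan inequality in the form of Yu et al. (2015). If $G,G'$ are compact and positive and $G$ has gap $g>0$ at $m$, their $m$-th eigenfunctions $u,u'$ satisfy
$$d(u',u)\le2^{3/2}\|G'-G\|/g.\tag{3}$$
Its short proof is contained in the next argument.

### Proof of Proposition 1

The operators $G=R^{1/2}PR^{1/2}$ and $G'=R^{1/2}P'R^{1/2}$ have eigenvalues $\mu_k$ and $\mu_k'$, and $\|G'-G\|=h$. Weyl's inequality gives the first claim.

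Drop the index $m$ and note that $g\le\mu$. If $\mu'=0$, then $h\ge g$ and all claims hold trivially. Otherwise $u=R^{1/2}f/\sqrt\mu$ and $u'=R^{1/2}f'/\sqrt{\mu'}$ are unit eigenvectors of $G$ and $G'$. Write $u'=au+w$ with $w\perp u$. The vector
$$(G-\mu)w=(G-G')u'+(\mu'-\mu)u'$$
has norm at most $2h$. Hence $\|w\|\le2h/g$ and
$$\|PR^{1/2}w\|^2=\langle w,Gw\rangle\le\mu\|w\|^2+2h\|w\|\le8\mu h^2/g^2.$$
The bound on $\|w\|$ gives
$$d(\sqrt{\mu'}u',\sqrt\mu u)\le2^{3/2}\sqrt\mu\,h/g+h/\sqrt\mu\le4\sqrt\mu\,h/g.$$

The two remaining bounds are trivial if $h>g/2$, so we may assume $\mu'\ge\mu/2$. From
$$\sqrt{\mu'}f'=P'R^{1/2}u'=a\sqrt\mu f+PR^{1/2}w+(P'-P)R^{1/2}u'$$
we obtain $\operatorname{dist}(f',\mathbb Rf)\le4h/g+e\sqrt{2/\mu}$, which proves the bound for $f'$.

If $P=I$, then $Rf'$ is proportional to $R^{1/2}u'=a\sqrt\mu f+R^{1/2}w$, whose norm is at least $\sqrt{\mu'}$. After normalization, its distance from $\mathbb Rf$ is at most $4h/g$. ∎

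### Proof of Proposition 2

Write $E=\hat\Sigma-\Sigma=ABA$ with $\|B\|=\delta$, and put $Q=I-P$ and $\hat Q=I-\hat P$. Then
$$\Sigma-\delta|\Sigma-z|\le\hat\Sigma\le\Sigma+\delta|\Sigma-z|.\tag{4}$$

**Part 1.** The maps $x\mapsto x\pm\delta|x-z|$ are increasing, so the eigenvalue bound follows from (4) and the min-max principle. In particular, $\hat P$ is the spectral projection of $\hat\Sigma$ for $(z,\infty)$. Since $\hat\Sigma\ge-z/2$, we also have $\|\hat\Sigma\hat Q\|\le z$.

Let $F_t=(\Sigma-z-\mathrm it)^{-1}$ for real $t$, and define $\hat F_t$ in the same way from $\hat\Sigma$. The spectral theorem gives
$$D=\frac1{2\pi}\int_{\mathbb R}(\hat F_t-F_t)\,\mathrm dt,\qquad\|AF_tA\|\le1,\qquad\int_{\mathbb R}\|AF_tf\|^2\,\mathrm dt=\pi\|f\|^2.$$
The Neumann series gives $\hat F_t-F_t=-F_tAB(I+AF_tAB)^{-1}AF_t$. By the Cauchy–Schwarz inequality, $\|D\|\le\delta/\{2(1-\delta)\}\le\delta$. Separating the first term of the series yields in the same way
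$$\|D-D^{\rm lin}\|\le\delta^2,\qquad D^{\rm lin}=-\frac1{2\pi}\int_{\mathbb R}F_tEF_t\,\mathrm dt.\tag{5}$$
In an eigenbasis of $\Sigma$, the entry $D^{\rm lin}_{kl}$ equals $E_{kl}/|\lambda_k-\lambda_l|$ if exactly one of $k,l$ is at most $M$, and it is zero otherwise.

Let $y=\|\hat QP\Sigma^{1/2}\|=\|DP\Sigma^{1/2}\|$. With $\Sigma^{-1/2}$ taken on the range of $P$,
$$\hat QP\Sigma^{1/2}=\hat\Sigma\hat QP\Sigma^{-1/2}-\hat QABAP\Sigma^{-1/2}.$$
Here $\|\hat QP\|\le\delta$, $\|P\Sigma^{-1/2}\|\le z^{-1/2}$ and $\|AP\Sigma^{-1/2}\|\le1$. Splitting $A=PA+QA$ gives $\|\hat QA\|\le y+\sqrt z$. Thus $y\le\delta\sqrt z+\delta(y+\sqrt z)$, so that $y\le4\delta\sqrt z$. Adding $\|DQ\Sigma^{1/2}\|\le\delta\sqrt z$ completes part 1.

**Part 2.** Put $q=\|Q\hat\Sigma Q\|$. By the min-max principle and (4),
$$\|\hat Q\hat\Sigma\hat Q\|=\hat\lambda_{M+1}\le q\le z(1+\delta).$$
Since $D=Q-\hat Q$, the two norms in question are at most $2\sqrt q$ and $2q$. If $\delta>1/2$, then $q\le3z\delta\le6z\delta^2$, and both claims follow.

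If $\delta\le1/2$, then $\hat\Sigma\le\frac32\Sigma+\frac z2$, and part 1 gives $\|D\hat\Sigma^{1/2}\|^2\le38z\delta^2$. The identity
$$D=QD+D\hat Q\tag{6}$$
then yields $\|\hat\Sigma^{1/2}D\hat\Sigma^{1/2}\|\le14\sqrt{qz}\,\delta\le18z\delta$. ∎

### Proof of Proposition 3

Apply Proposition 1 with $R=\Gamma$, $P=I$ and $P'=\Pi$. By (1), $h=e^2\le\tau$. The inequality $\nu_m^{[M]}\le\nu_m$ follows from $\Gamma^{1/2}\Pi\Gamma^{1/2}\le\Gamma$. For the scores, use $\mathbb E\langle X,f\rangle^2=\|\Gamma^{1/2}f\|^2$. ∎

### Proof of Proposition 4

Let $\varepsilon_j=\|\hat\Gamma^{(j)}-\Gamma^{(j)}\|$. By Weyl's inequality,
$$\|(I-\hat\Pi_j)(\Gamma^{(j)})^{1/2}\|^2\le\hat\lambda^{(j)}_{M_j+1}+\varepsilon_j\le\lambda^{(j)}_{M_j+1}+2\varepsilon_j.\tag{7}$$
Apply Proposition 1 with $R=\Gamma$ and $P'=\hat\Pi$, taking $P=I$ in part 1 and $P=\Pi$ in part 2. Since $\|\hat\Pi(S-\Gamma)\hat\Pi\|\le s$, the eigenvalue error is at most $s+h$.

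If $h\le g/4$, then $\hat\Pi\Gamma\hat\Pi$ has gap at least $g/2$ at $m$. Proposition 1 and (3) then bound the eigenfunction error by a constant times $s+e+h$. This bound is trivial if $h>g/4$. As $h\le\|\Gamma\|^{1/2}e$, the eigenfunction error is $O(s+e)$.

In part 1, (1) and (7) give $h=e^2\le\tau+2\sum_j\varepsilon_j$, which proves the claim.

In part 2, let $e_j=\|(\hat\Pi_j-\Pi_j)(\Gamma^{(j)})^{1/2}\|$. By (7),
$$e_j\le2(\lambda^{(j)}_{M_j+1})^{1/2}+(2\varepsilon_j)^{1/2}.$$
If $\gamma_j>0$, we also have $e_j\le11(\lambda^{(j)}_{M_j})^{1/2}\varepsilon_j/\gamma_j$. For $\varepsilon_j\le\gamma_j/4$, this follows from Proposition 2, because $\delta\le2\varepsilon_j/\gamma_j$. For $\varepsilon_j>\gamma_j/4$, it follows from the last display and $\gamma_j\le\lambda^{(j)}_{M_j}$. Hence $e=O_p(b_N)$ by (1). Furthermore, (6) and (7) give $h\le2e(\tau+2\sum_j\varepsilon_j)^{1/2}$.

Finally, the error of a score is at most $\|X_i\|$ times the error of the eigenfunction. ∎

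### Three Lemmas

**Lemma 1.** *Let $Y$ be centered and satisfy (B3). Let its covariance operator $\Sigma$ have eigenvalues $\lambda_k\le Lk^{-a}$ with $a>1$, and let $\hat\Sigma$ be the sample covariance operator of $N$ copies. In the notation of Proposition 2, put $K=\Sigma|\Sigma-z|^{-1}$ whenever $\lambda_M>\lambda_{M+1}$.*

1. *$\mathbb E\hat\lambda_{M+1}^2\le CM^{-2a}$.*
2. *If $\lambda_k-\lambda_{k+1}\ge L^{-1}k^{-a-1}$ for all $k$, then $\|K\|\le CM$, $\operatorname{tr}K\le CM\log(2M)$ and $\mathbb E\delta^2\le C\ell(M)^2$.*
3. *If $Y$ is Gaussian and $\lambda_M>\lambda_{M+1}$, then $(\mathbb E\delta^4)^{1/4}\le C\{(\|K\|\operatorname{tr}K/N)^{1/2}+\operatorname{tr}K/N\}$.*

*Proof.* For part 1, let $n=\lfloor M/2\rfloor$, and let $Q_n$ project onto the complement of the first $n$ eigenfunctions of $\Sigma$. Interlacing gives $\hat\lambda_{M+1}\le\operatorname{tr}(Q_n\hat\Sigma Q_n)/(M+1-n)$. By Minkowski's inequality and (B3), this trace has $L^2$ norm at most $\sqrt L\sum_{k>n}\lambda_k\le CM^{1-a}$.

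For part 2, summing the gaps gives $|\lambda_k-z|\ge c|k^{-a}-(M+\frac12)^{-a}|$. Thus $\lambda_k/|\lambda_k-z|$ is at most $CM/|k-M-\frac12|$ for $k\le3M$, and at most $C(M/k)^a$ for $k>3M$. This proves the bounds on $K$. Now $\delta$ is the operator norm error of the sample covariance operator of $A^{-1}Y$, whose covariance operator is $K$. Bounding it by the Hilbert–Schmidt norm gives
$$\mathbb E\delta^2\le\mathbb E\|A^{-1}Y\|^4/N\le L(\operatorname{tr}K)^2/N.$$

Part 3 is the moment bound of Koltchinskii and Lounici (2017) for the operator norm error of a Gaussian sample covariance operator, applied to $A^{-1}Y$. ∎

On $\mathcal P$, the inequality $\Gamma\le p\bigoplus_j\Gamma^{(j)}$ and (B2) imply $\nu_k\asymp k^{-\alpha}$. Lemma 1 therefore applies to $X$ as well as to its elements. Moreover, $\mathbb Es^2\le C/N$.

In the constructions below, $(\phi_k)$ denotes an arbitrary orthonormal sequence in the space of the element concerned. Elements that are not specified are zero. The next lemma is the standard two-point bound, included to verify that it holds within our classes.

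**Lemma 2.** *For large $L$, there are two Gaussian laws in $\mathcal P_0$ such that every estimator of $\psi_m$ has mean squared error at least $c\min\{1,m^2/N\}$ under one of them. Under both laws, $\psi_m^{[M]}=\psi_m$ if all $M_j>m$.*

*Proof.* Let $X^{(j)}=\sum_kk^{-\alpha_j/2}\eta_k\phi_k$ for all $j$. The $\eta_k$ are jointly normal with unit variance. They are independent, except that $\operatorname{Cov}(\eta_m,\eta_{m+1})$ is either $0$ or $\theta=c_1\min\{N^{-1/2},m^{-1}\}$.

Under the first law, the multivariate eigenvalues are $v_k=\sum_jk^{-\alpha_j}$. For small $c_1$, the correlation moves the $m$-th and $(m+1)$-th eigenvalues of $\Gamma$ and of each $\Gamma^{(j)}$ by at most a quarter of the adjacent gaps. Both laws therefore lie in $\mathcal P_0$, and truncation with all $M_j>m$ leaves the first $m+1$ eigenpairs unchanged.

The correlation rotates $\psi_m$ by the angle
$$\tfrac12\arctan\frac{2\theta\sqrt{v_mv_{m+1}}}{v_m-v_{m+1}}\asymp m\theta.$$
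The Kullback–Leibler divergence of the samples is $-\frac N2\log(1-\theta^2)\le1$. Le Cam's method (Tsybakov, 2009, Thm. 2.2) gives the claim. ∎

Jirak and Wahl (2023) use a rank-one perturbation spread over many coordinates to show the sharpness of their relative bounds. In the following lemma, a single observation creates such a perturbation.

**Lemma 3.** *Let $a>1$ and $N\ge C_0M$, where $C_0$ is a large absolute constant. Put $\lambda_k=16k^{-a}$ for $k<M$ and $\lambda_k=k^{-a}$ for $k\ge M$. There are centered uncorrelated variables $\eta_k$ with unit variance, all of whose linear combinations have kurtosis at most $15$, with the following property. For $N$ copies of $Y=\sum_k\sqrt{\lambda_k}\eta_k\phi_k$, the projection $\hat P$ onto the first $M$ sample eigenfunctions satisfies*
$$\mathbb P(\hat P\phi_M=0)\ge c\min\{1,\ell(M)^2\}.$$

*Proof.* Since $(1+x)^a-1\le(2^a-1)x$ on $[0,1]$,
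$$\Lambda:=\sum_{k=M+1}^{2M}\frac{\lambda_k}{\lambda_M-\lambda_k}\ge cM\log(2M).$$
Set $H=C_1\max\{N/\Lambda,\sqrt N\}$, with $C_1\ge2$ chosen below. Put $q=H^{-2}$ and $\kappa^2=3/(1-q)$. Let a type $J$ equal $4$ with probability $q$, and each of $1,2,3$ with probability $(1-q)/3$. With independent standard normal variables $\zeta_k$ and random signs $\sigma_k$, all independent of $J$, define
$$\eta_k=\begin{cases}\kappa\zeta_k1_{J=1},&k<M,\\ \kappa\zeta_k1_{J=2},&k=M,\\ \kappa\sqrt{1-1/H}\,\zeta_k1_{J=3}+\sqrt H\,\sigma_k1_{J=4},&k>M.\end{cases}$$
These variables are centered and uncorrelated with unit variance. Conditioning on $J$ shows that linear combinations have kurtosis at most $9/(1-q)+3\le15$.

The sample covariance operator $\hat\Sigma$ is block diagonal with respect to the index sets $k<M$, $k=M$ and $k>M$. In particular, $\phi_M$ is an eigenfunction. Call its eigenvalue $\hat\mu$.

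As $Nq\le1/4$, exactly one observation has type 4 with probability at least
$$\tfrac34Nq=\tfrac34C_1^{-2}\min\{1,\Lambda^2/N\}.$$
Condition on this event and on that observation. Using its signs, set
$$f=\sum_{k=M+1}^{2M}\frac{\sigma_k\sqrt{\lambda_k}}{\lambda_M-\lambda_k}\phi_k,\qquad V=\langle f,\Sigma f\rangle.$$
Then $V\le\Lambda^2$ and $\lambda_M\|f\|^2=V+\Lambda$. The type 4 observation contributes $H\Lambda^2/N$ to $\langle f,\hat\Sigma f\rangle$.

The other observations are conditionally independent. Their linear functionals have bounded kurtosis and variances within a factor $1+O(N^{-1/2})$ of the unconditional ones. By Chebyshev's inequality, there is an absolute constant $C_2$ such that, with conditional probability at least $3/4$,
$$\hat\mu\le(1+C_2N^{-1/2})\lambda_M,\qquad\langle f,\hat\Sigma f\rangle\ge H\Lambda^2/N+(1-C_2N^{-1/2})V.$$
For $C_1=2+3C_2$, it follows that
$$\langle f,(\hat\Sigma-\hat\mu)f\rangle\ge C_1\max\{\Lambda,\Lambda^2/\sqrt N\}-(1+C_2)\Lambda-2C_2\Lambda^2/\sqrt N>0.$$
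The third block thus has an eigenvalue above $\hat\mu$.

For $M\ge2$, the smallest singular value of an $n\times(M-1)$ standard Gaussian matrix is at least $\sqrt n-\sqrt M-x$ with probability at least $1-\exp(-x^2/2)$ (Davidson and Szarek, 2001, Thm. II.13). For large $C_0$, with conditional probability at least $3/4$, there are hence $n\ge N/4$ observations of type 1, and this singular value is at least $\sqrt n/2$. All $M-1$ eigenvalues of the first block are then at least $3\lambda_{M-1}/16\ge3\lambda_M$.

On the intersection of the two events, and for large $C_0$, at least $M$ eigenvalues exceed $\hat\mu$. Therefore $\hat P\phi_M=0$. ∎

### Proof of Proposition 5

Choose $M_0>m$ such that $\tau\le g_m/2$ throughout the class. By Proposition 3, $\Gamma^{[M]}$ then has gap at least $g_m/2$ at $m$. Let $z_j,\delta_j$ be the quantities of Proposition 2 for $(\Gamma^{(j)},S^{(j)},M_j)$. We have $z_j\le LM_j^{-\alpha_j}$ and, by Lemma 1, $\mathbb E\delta_j^2\le C\ell(M_j)^2$.

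**1. Eigenfunctions, upper bound.** Let $\mathcal J=\{j:\ell(M_j)\le1\}$. Let $\Pi^\circ$ have the blocks $\Pi_j$ for $j\in\mathcal J$ and identity blocks otherwise. Passing through $\Pi^\circ S\Pi^\circ$ and $\Pi^\circ\Gamma\Pi^\circ$ gives
$$\|\hat\Pi S\hat\Pi-\Pi\Gamma\Pi\|\le2\|S\|^{1/2}\|(\hat\Pi-\Pi^\circ)S^{1/2}\|+s+2\|\Gamma\|^{1/2}\|(\Pi^\circ-\Pi)\Gamma^{1/2}\|.$$
By (1) and Proposition 2,
$$\|(\hat\Pi-\Pi^\circ)S^{1/2}\|^2+\|(\Pi^\circ-\Pi)\Gamma^{1/2}\|^2\le49\sum_{j\in\mathcal J}z_j\delta_j^2+\sum_{j\notin\mathcal J}\big(\hat\lambda^{(j)}_{M_j+1}+\lambda^{(j)}_{M_j+1}\big).$$
By Lemma 1, the expectation of the right side is at most $C\sum_jM_j^{-\alpha_j}\min\{1,\ell(M_j)^2\}$. Apply (3) on $\{s\le1\}$, where $\|S\|\le C$. The complement has probability at most $C/N$, and $d^2\le2$.

**2. Eigenvalues and scores.** Use Proposition 1 with $R=S$, $P=\Pi$ and $P'=\hat\Pi$. By (1) and Proposition 2, $h\le18\sum_jz_j\delta_j$. Since all $\alpha_j>1$,
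$$\mathbb Eh^2\le\frac CN\sum_jM_j^{2-2\alpha_j}\log^2(2M_j)\le\frac CN.$$
The eigenvalue error is at most $h+s$.

The root mean square of the score errors equals $d(S^{1/2}\hat\psi_m,S^{1/2}\psi_m^{[M]})$. If $s\le g_m/8$, then $\Pi S\Pi$ has gap at least $g_m/4$ at $m$, and Proposition 1 and (3) bound this distance by $C(h+s)$. Otherwise it is at most $2\|S\|^{1/2}\le Cs$.

**3. Lower bound.** Lemma 2 gives the term $1/N$. It remains to obtain each summand. Fix $j$ and put $M=M_j$. If $N<C_0M$, then $M^{-\alpha_j}\le C/N$ and nothing more is needed.

Otherwise, let $X^{(j)}$ be the process $Y$ of Lemma 3 with $a=\alpha_j$. Let $\pi$ list the positive integers in increasing order, except that $M$ is moved to position $m$. For $l\ne j$, put
$$X^{(l)}=\sum_k(k^{-\alpha_l}+17\cdot1_{k\le m})^{1/2}\eta_{\pi(k)}\phi_k.$$
The coefficient functions of different $\eta_k$ are orthogonal in $\mathcal H$, so the eigenvalues of $\Gamma$ are
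$$\nu_k=\lambda_{\pi(k)}+\sum_{l\ne j}(k^{-\alpha_l}+17\cdot1_{k\le m}).$$
For $k\ne m$, we have $\lambda_{\pi(k)}-\lambda_{\pi(k+1)}\ge ck^{-\alpha_j-1}$. Also $\nu_m-\nu_{m+1}\ge1$. The law thus lies in $\mathcal P_0$ for large $L$.

Truncation preserves the coefficient functions of $\eta_{\pi(1)},\dots,\eta_{\pi(m)}$ and can only shorten the others, which remain orthogonal. Hence $\psi_m^{[M]}=\psi_m$, and its $j$-th element is $(\lambda_M/\nu_m)^{1/2}\phi_M$. Since $\hat\psi_m$ lies in the range of $\hat\Pi$,
$$d(\hat\psi_m,\psi_m)\ge\|(I-\hat\Pi_j)\psi_m^{(j)}\|.\tag{8}$$
Lemma 3 now gives a mean squared error of at least $cM^{-\alpha_j}\min\{1,\ell(M)^2\}$. ∎

### Proof of Proposition 6

**1. Upper bounds.** Let $D_k,\delta_k$ be the quantities of Proposition 2 for $(\Gamma,S,k)$, with $D_0=D_0^{\rm lin}=0$ and $\delta_0=0$. On the event $\mathcal E=\{\delta_{m-1},\delta_m\le1/2\}$, we have $\tilde\nu_m\ge\nu_m/2$, the gap of $S$ at $m$ is at least $g_m/2$, and
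$$d(\tilde\psi_m,\psi_m)\le\sqrt2\,\|(D_m-D_{m-1})\psi_m\|\le\sqrt2(\delta_{m-1}+\delta_m).$$
Apply Proposition 1 with $R=S$, $P=I$ and $P'=\hat\Pi$. By (1),
$$h=e^2\le\hat\tau:=\sum\nolimits_j\hat\lambda^{(j)}_{M_j+1}.\tag{9}$$
On $\mathcal E$, this gives $d^2(\hat\psi_m,\tilde\psi_m)\le C(m^\alpha\hat\tau+m^{2\alpha+2}\hat\tau^2)$. By Lemma 1, $\mathbb E\hat\tau^2\le CT^2$, and both $\mathbb E(\delta_{m-1}+\delta_m)^2$ and $\mathbb P(\mathcal E^c)$ are at most $C\ell(m)^2$. This proves the upper bound in (2).

For Gaussian laws with $\ell(m)\le4$, we show that
$$\mathbb E\delta_{m-1}^4+\mathbb E\delta_m^4+\mathbb P(\mathcal E^c)+\mathbb E\,d^2(\tilde\psi_m,\psi_m)\le Cm^2/N.\tag{10}$$
By Lemma 1 and Markov's inequality, the first three terms are at most $C\{\ell(m)^2m^2/N+\ell(m)^4/N^2\}$. For the last term, use (5) on $\mathcal E$ together with
$$\mathbb E\|(D_m^{\rm lin}-D_{m-1}^{\rm lin})\psi_m\|^2=\frac1N\sum_{k\ne m}\frac{\nu_k\nu_m}{(\nu_k-\nu_m)^2}\le\frac{Cm^2}N.$$
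Here the summands are at most $Cm^2/(k-m)^2$ for $k\le3m$, and at most $C(m/k)^\alpha$ for $k>3m$. This proves (10), and the Gaussian upper bound follows as before.

**2. Lower bound, first term.** Relabel the elements so that $\alpha_1=\alpha$. Lemma 2 gives the lower bound $c\min\{1,m^2/N\}$ with Gaussian laws. If $N<C_0m$, this is already a positive constant.

Otherwise, take $X^{(1)}=Y$ from Lemma 3, with $a=\alpha$ and $M=m$. Whatever the lags, $\hat\psi_m$ is either zero or the $m$-th sample eigenfunction of $Y$. On the event in Lemma 3 it is orthogonal to $\psi_m$. The risk over $\mathcal P$ is thus at least $c\min\{1,\ell(m)^2\}$.

In the remaining steps, the $\eta_k$ are independent standard normal variables. Let $j$ maximize $M_j^{-\alpha_j}$, and put $M=M_j$ and $t=\min\{M^{-\alpha_j},m^{-\alpha}\}$.

**3. Lower bound, second term.** We prove the bound $cm^\alpha t$, which has the order $\min\{1,m^\alpha T\}$.

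If $j\ne1$, take
$$X^{(1)}=\sum_k(k^{-\alpha}+t1_{k<m})^{1/2}\eta_k\phi_k,\qquad X^{(j)}=\sqrt t\sum_{k=m}^{m+2M-1}\eta_k\phi_k.$$
Then $\nu_k=k^{-\alpha}+t1_{k<m+2M}$, the law lies in $\mathcal P$, and $\psi_m^{(j)}=(t/\nu_m)^{1/2}\phi_m$. The $2M$ coordinates of $X^{(j)}$ are exchangeable and $\hat\Pi_j$ has rank at most $M$. Hence $\mathbb E\|\hat\Pi_j\phi_m\|^2\le1/2$, and (8) gives the claim.

If $j=1$, take $X^{(1)}=\sum_kk^{-\alpha/2}\eta_k\phi_k$ and $n=\max\{m,M\}$, so that $t=n^{-\alpha}$. As $\hat\Pi_1$ has rank at most $n$, some $k_*\in(n,3n]$ satisfies $\mathbb E\|\hat\Pi_1\phi_{k_*}\|^2\le1/2$. Set
$$X^{(2)}=\{(m-\tfrac12)^{-\alpha}-k_*^{-\alpha}\}^{1/2}\eta_{k_*}\phi_1,$$
which does not affect $\hat\Pi_1$. The spectrum of $\Gamma$ is obtained from $(k^{-\alpha})$ by replacing $k_*^{-\alpha}$ with $(m-\frac12)^{-\alpha}$, and this value is $\nu_m$. The law lies in $\mathcal P$, and $\psi_m^{(1)}=(k_*^{-\alpha}/\nu_m)^{1/2}\phi_{k_*}$. Again (8) gives the claim.

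**4. Lower bound, third term: construction.** Let $\epsilon\in(0,1/2]$ be a small constant, chosen at the end, and put $\omega=\min\{m^{\alpha+1}t,\epsilon\}$. It suffices to bound the risk below by a constant multiple of $\omega^2$. By steps 2 and 3, we may assume
$$\ell(m)\le1,\qquad m/\sqrt N\le\epsilon\omega,\qquad m^\alpha t\le\epsilon.$$
In the Gaussian statement, the first of these is a hypothesis. It follows that $t=M^{-\alpha_j}$, $T\le pt$ and $(M/m)^\alpha\le\sqrt N$. Hence $M\le m\sqrt N\le\epsilon^2N$. From here on, $c$ and $C$ do not depend on $\epsilon$.

Put $g=t/\omega=\max\{m^{-\alpha-1},t/\epsilon\}$, so that $g\le m^{-\alpha}$. Let $\mathcal I$ consist of the first $M$ positive integers other than $m$ and $m+1$, and define
$$a_k=k^{-\alpha}+g\sum_{i=m-1}^{m+1}1_{k\le i}+2t\,1_{k\le\max\mathcal I}.$$
If $j=1$, set $l=2$ and $a_k'=a_k1_{k\notin\{m,m+1\}}$. If $j\ne1$, set $l=1$ and $a_k'=2t1_{k\in\mathcal I}$. Take
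$$X^{(j)}=\sum_k\sqrt{a_k'}\,\eta_k\phi_k+\sqrt{t/2}\,(\eta_m+\eta_{m+1})\phi_m,\qquad X^{(l)}=\sum_k\sqrt{a_k-a_k'}\,\eta_k\phi_k.$$

Both elements have uncorrelated coordinates, and the $k$-th coordinate of element 1 has variance at most $Ck^{-\alpha}$. If $j=1$, element 2 has two bounded nonzero eigenvalues. If $j\ne1$, element $j$ has $M+1$ nonzero eigenvalues, each at most $2t$. Thus (B1) holds.

The nonzero spectrum of $\Gamma$ is that of $\operatorname{diag}(a_k)$ with $t/2$ added to the four entries indexed by $\{m,m+1\}^2$. Since $t\le g/2$, (B2) holds, $g_m\ge g/2$ and $\nu_m-\nu_{m+1}\le Cg$. The law therefore lies in $\mathcal P$ for all $L$ above a threshold that does not depend on $\epsilon$.

The first $M$ eigenfunctions of element $j$ are the $\phi_k$ with $k\in\mathcal I$. Noting that $M>m$ if $j=1$, we have
$$2t\le\lambda_M^{(j)}\le3t,\qquad\lambda_{M+1}^{(j)}=t,\qquad\sum\nolimits_{k>M}\lambda_k^{(j)}\le CMt.$$
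For this element, the operator $K$ of Lemma 1 satisfies $\|K\|\le C$ and $\operatorname{tr}K\le CM$. Its perturbation size $\delta^{(j)}$ in Proposition 2 hence has $L^4$ norm at most $C\sqrt{M/N}\le C\epsilon$.

**5. Lower bound, third term: analysis.** Define $\mathbb X:\mathcal H\to\mathbb R^N$ by $\mathbb Xf=N^{-1/2}(\langle X_i,f\rangle)_i$, so that $\mathbb X^*\mathbb X=S$. Define $\mathbb X_j$ and $\mathbb X_l$ in the same way for the two elements. Then
$$W:=\mathbb X(I-\hat\Pi)\mathbb X^*=W_j+W_l,\qquad W_r=\mathbb X_r(I-\hat\Pi_r)\mathbb X_r^*\quad(r=j,l).$$
For $k=m,m+1$, put $y_k=N^{-1/2}(\eta_{i,k})_i$. The vector $(I-\Pi_j)\mathbb X_j^*y_k$ is a sample mean with expectation $\sqrt{t/2}\,\phi_m$ and total variance at most $CMt/N\le C\epsilon^2t$.

Note that $\ell(m+1)\le4$ and $m^2/N\le\epsilon^4$. By (9), (10) and Markov's inequality, there is an event of probability at least $3/4$ on which, for $k=m,m+1$,
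$$\|W\|\le Ct,\qquad\max\{\delta_{m-1},\delta_m,\delta_{m+1},\delta^{(j)}\}\le C\epsilon,\qquad d(\tilde\psi_k,\psi_k)\le C\epsilon\omega,$$
$$\|y_k\|\le1+C\epsilon,\qquad\|(I-\Pi_j)\mathbb X_j^*y_k-\sqrt{t/2}\,\phi_m\|\le C\epsilon\sqrt t.$$
On this event, part 2 of Proposition 2 gives $\|W_j-\mathbb X_j(I-\Pi_j)\mathbb X_j^*\|\le C\epsilon t$. Hence $\langle y_{m+1},W_jy_m\rangle\ge t/2-C\epsilon t$.

Reversing the signs of all $\eta_{i,m+1}$ reverses $y_{m+1}$. It preserves $y_m$ and the Gram matrix $\mathbb X_l\mathbb X_l^*$, which almost surely determines $W_l$. Thus $\langle y_{m+1},W_ly_m\rangle\ge0$ with probability at least $1/2$. We work on the intersection of the two events, which has probability at least $1/4$. There,
$$\langle y_{m+1},Wy_m\rangle\ge t/2-C\epsilon t.\tag{11}$$

For small $\epsilon$, Proposition 2 shows that $S$ has gap at least $g/4$ at $m$ and that $\tilde\nu_m-\tilde\nu_{m+1}\le Cg$. Since $W\ge0$ and $\|W\|\le C\epsilon g$, it follows that $0<\tilde\nu_{m+1}\le\hat\nu_m\le\tilde\nu_m$. The unit vectors
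$$\tilde u_k=\mathbb X\tilde\psi_k/\sqrt{\tilde\nu_k},\qquad\hat u=\mathbb X\hat\psi_m/\sqrt{\hat\nu_m}$$
are eigenvectors of $\mathbb X\mathbb X^*$ and $\mathbb X\mathbb X^*-W$, respectively. By (3), $d(\hat u,\tilde u_m)\le C\epsilon$.

Next we compare $\tilde u_k$ with $y_k$, choosing all signs consistently. The standardized score $\rho_k/\sqrt{\nu_k}$ is a combination of $\eta_m$ and $\eta_{m+1}$. Its coefficient vector is an eigenvector of the $2\times2$ block in step 4, so it lies within $Ct/g\le C\epsilon$ of the corresponding coordinate vector. Hence $y_k^*=\mathbb X\psi_k/\sqrt{\nu_k}$ satisfies $\|y_k^*-y_k\|\le C\epsilon$. Moreover,
$$\langle\tilde u_k,y_k^*\rangle=(\tilde\nu_k/\nu_k)^{1/2}\langle\tilde\psi_k,\psi_k\rangle\ge1-C\epsilon.$$
It follows that $\|\tilde u_k-y_k\|\le C\sqrt\epsilon$. For small $\epsilon$, (11) therefore implies
$$|\langle\tilde u_{m+1},W\hat u\rangle|\ge t/2-C\sqrt\epsilon\,t\ge t/4.$$

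On the other hand, the two eigenvalue equations give
$$\langle\tilde u_{m+1},W\hat u\rangle=(\tilde\nu_{m+1}-\hat\nu_m)\langle\tilde u_{m+1},\hat u\rangle=(\tilde\nu_{m+1}-\hat\nu_m)\Big(\frac{\tilde\nu_{m+1}}{\hat\nu_m}\Big)^{1/2}\langle\tilde\psi_{m+1},\hat\psi_m\rangle.$$
Because $\tilde\psi_{m+1}\perp\tilde\psi_m$, the right side has absolute value at most $Cg\,d(\hat\psi_m,\tilde\psi_m)$. Thus $d(\hat\psi_m,\tilde\psi_m)\ge ct/g=c\omega$. For small $\epsilon$, we conclude that
$$d(\hat\psi_m,\psi_m)\ge c\omega-C\epsilon\omega\ge c\omega/2$$
with probability at least $1/4$.

The maximum of the three lower bounds has the order (2). The laws in Lemma 2 and in steps 3–5 are Gaussian, which proves the Gaussian lower bound as well. ∎

### Proof of Proposition 7

For part 1, repeat step 1 of the previous proof with the last bound of Proposition 1. On $\mathcal E$, it gives $d(\hat\psi_m^+,\tilde\psi_m)\le12\hat\tau/g_m$.

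For part 2, the selection rule ensures $\hat\tau\le p\vartheta_N$. Since $s\to0$ in probability, $\tilde\nu_m$ and the gap of $S$ at $m$ converge in probability to $\nu_m>0$ and $g_m>0$. All three claims follow from (9) and Proposition 1. ∎
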